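# The Number of Spheres Needed to Decide Exact Classifiability by a Two-Layered Perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

Zwietering, Aarts and Wessels showed that the shape of a subset of $\mathbb R^N$ inside two small spheres can prevent its exact classification by a two-layered perceptron with hard limiting nodes. We determine asymptotically how many spheres make a condition of this kind sufficient as well as necessary. Fix $N\ge2$ and let $V$ be defined by $n$ hyperplanes. For an explicit $k=N\binom n{N-1}+O(n^{N-2})$, the set $V$ is classifiable if and only if it is classifiable near every $k$ points, where points at infinity are included if $V$ is unbounded. Our main result is that this number is asymptotically optimal, including the factor $N$, even for bounded sets. If errors on null sets are allowed, the order remains $n^{N-1}$, and for $N=2,3$ the factor $N$ drops to $1$.

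**Keywords:** Classification, Multi-Layered Perceptrons, Hyperplane Arrangements, Helly Number

## 1 Introduction

In [10], Zwietering, Aarts and Wessels study which subsets of $\mathbb R^N$ can be classified exactly by a two-layered perceptron (2-LP). Their necessary condition, Theorem 3 of [10], involves two spheres. If a hyperplane bounds the subset in both spheres, with the subset on one side in the first and on the other side in the second, then no exact 2-LP exists, however many hidden nodes are used. The spheres may be arbitrarily small, and the subset is arbitrary outside them.

How many spheres must be inspected to detect every subset that has no exact 2-LP? For subsets defined by $n$ hyperplanes in a fixed dimension $N\ge2$, with spheres at infinity admitted for unbounded subsets, we prove that the answer is
$$(N+o(1))\binom n{N-1}.$$
The upper bound extends the two-sphere condition to a necessary and sufficient one, with no assumption of general position. The lower bound applies to every list of forbidden local patterns. A complete list must contain patterns that occupy about $N$ spheres for each line in which the hyperplanes can meet.

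An obstruction similar to that of [10] was found by Gibson and Cowan [3]. Gibson [2] characterized the classifiable planar regions on a compact domain when there are no multiple intersection points. We use his idea of correcting a network by approximating a continuous function. The closest earlier work is that of Brightwell, Kenyon and Paugam-Moisy [1]. They characterized planar classifiability near a multiple intersection point and near infinity. They also showed that these local conditions do not suffice, by exhibiting a non-local obstruction, the *critical cycle*. The idea of a cyclic obstruction is theirs. Mayoraz [8] showed that recognizing classifiable regions is NP-hard in general. As far as we know, the number of spheres required has not been determined before.

Section 2 fixes the notation. Section 3 presents the upper bound (Section 3.1), the matching lower bound (Section 3.2), and the results for classification up to null sets (Section 3.3). Section 4 contains concluding remarks. All proofs are in the Appendix.

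## 2 Preliminaries

Throughout, $N\ge2$ is fixed and asymptotic statements refer to $n\to\infty$. Let $\theta(\lambda)=1$ for $\lambda\ge0$ and $\theta(\lambda)=0$ otherwise. Let $\mathcal H$ be the linear span of the functions $\theta\circ l$, with $l$ affine on $\mathbb R^N$, and let $\overline{\mathcal H}$ be its closure in the supremum norm. The space $\mathcal H$ contains the constants, $\operatorname{sgn}l$ and the indicator $1[l=0]$. The subsets classifiable by an exact 2-LP form the collection
$$C_2=\{\{x\mid\Phi(x)\ge0\}\mid\Phi\in\mathcal H\}.$$

A function *separates* a set $W$ if, for some $\eta>0$, it is at least $\eta$ on $W$ and at most $-\eta$ off $W$. Members of $\mathcal H$ take finitely many values. Hence $W\in C_2$ if and only if some member of $\mathcal H$, or equivalently of $\overline{\mathcal H}$, separates $W$.

Let $U(n)$ be the collection of Boolean combinations of open and closed half-spaces bounded by at most $n$ hyperplanes. The union of the $U(n)$ is the collection $U$ of [10]. We embed $\mathbb R^N$ in real projective space by sending $x$ to the line spanned by $(1,x)$.

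**Definition 1** A set $V\subseteq\mathbb R^N$ satisfies the *$k$-sphere condition* if every set of at most $k$ points of projective space has a neighbourhood on which $V$ coincides with some member of $C_2$. We write $\sigma_N(n)$ for the least $k$ such that every $V\in U(n)$ satisfying this condition belongs to $C_2$.

This is the strongest necessary condition that inspects only $k$ arbitrarily small spheres at a time. Theorem 3 of [10] describes one way to violate it for $k=2$. For bounded $V$ the points at infinity can be omitted, because $C_2$ is closed under intersection with a cube [10, Lemma 1 and Theorem 4].

Call $g:\mathbb R^c\to\mathbb R$ *angular* if it is odd, continuous outside the origin, and satisfies $g(\lambda y)=g(y)$ for $\lambda>0$. The following lemma is a form of the classical invertibility of the hemispherical transform on odd functions; see [9].

**Lemma 1** *If $A:\mathbb R^N\to\mathbb R^c$ is affine and $g$ is angular, then $g\circ A$ and $1[A=0]$ belong to $\overline{\mathcal H}$. So does every continuous function with compact support.*

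For an affine subspace $L=\{A=0\}$, an *$L$-function* is a function $e1_L+g\circ A$ with $e\in\mathbb R$ and $g$ angular. By Tietze's theorem, odd continuous data on a closed symmetric subset of the unit sphere extend to an angular function with the same supremum norm.

## 3 Main results

### 3.1 A necessary and sufficient condition for the existence of an exact 2-LP

Let $V\in U(n)$. Let $\Lambda$ consist of the linear forms on $\mathbb R^{N+1}$ obtained by homogenizing its hyperplanes, together with the coordinates $y_0,\dots,y_N$. There are at most $m=n+N+1$ of them.

A *face* is a nonempty set on which these forms have prescribed signs in $\{-,0,+\}$. A *flat* is an intersection of their kernels, the whole space included. A *vertex* is a one-dimensional flat, viewed as a projective point. If $L\subset L'$ are flats with $\dim L'=\dim L+1$, the two components $\pm D$ of $L'\setminus L$ are *half-flats* with boundary $\partial D=L$.

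A *chain* is a sequence of faces $F_0=\{0\},F_1,\dots,F_r$ with $\dim F_i=i$, $F_{i-1}\subset\overline{F_i}$ and $F_r\subset\{y_0>0\}$. It *starts* at the vertex $\operatorname{span}F_1$. Let $D_i$ be the half-flat with boundary $\operatorname{span}F_{i-1}$ that contains $F_i$.

A *weighting* assigns numbers $e(L)$ to the flats and $w(D)=-w(-D)$ to the half-flats. It *satisfies* the chain if
$$e(\operatorname{span}F_r)+\sum_{i=1}^rw(D_i)\tag{1}$$
is positive when $\{x\mid(1,x)\in F_r\}\subseteq V$, and negative otherwise.

**Lemma 2** *(a) For every $W\in C_2$ there is a weighting that satisfies all chains starting at vertices near which $W$ coincides with $V$.*

*(b) If some weighting satisfies all chains, then $V\in C_2$.*

Only $O(n^{N-1})$ of the unknowns in (1) are shared between vertices. Helly's theorem therefore gives the following result.

**Theorem 1** *Let $V\in U(n)$ and*
$$k=1+\sum_{c=0}^{N-1}(c+1)\binom{n+N+1}{c}.$$
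*The following are equivalent.*

1. *$V\in C_2$.*
2. *$V$ satisfies the $k$-sphere condition.*
3. *For every set of at most $k$ vertices, some weighting satisfies all chains starting at these vertices.*

### 3.2 A matching lower bound on the number of spheres

**Theorem 2** *For all large $n$ there are a bounded set $V\in U(n)\setminus C_2$ and at least $(N-o(1))\binom n{N-1}$ parallelepipeds with disjoint closures, such that $V\setminus Q\in C_2$ for each one $Q$ of them.*

Any smaller number of points misses the closure of some $Q$, and near these points $V$ coincides with $V\setminus Q$. Together with Theorem 1 this gives our main conclusion.

**Corollary 1** *For every fixed $N\ge2$,*
$$\sigma_N(n)=(N+o(1))\binom n{N-1}.$$
*The same holds if only bounded sets and ordinary spheres are considered.*

The idea behind Theorem 2 is as follows. A 2-LP associates $N$ numbers with a line in which $N-1$ hyperplanes meet: one with the line itself, and one with each of $N-1$ half-planes bounded by it. A suitable pattern at the crossing of two lines forces a strict inequality between their numbers. We link almost all these numbers into one minimally inconsistent system. The patterns need hyperplanes of their own, which could spoil the constant. We therefore select the crossings by congruences, so that a negligible fraction of the hyperplanes serves all patterns.

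We now describe the patterns. A *corner* is a point $p$ with an ordered pair of distinct lines $\ell,\ell'$ through it. A *frame* consists of a basis $f,h_1,\dots,h_{N-1}$ of linear forms on $\mathbb R^N$, a number $\varepsilon>0$, and finite sets $T_1,\dots,T_{N-1}\subset\mathbb R$, each having its elements more than $2\varepsilon$ apart. Its *cones* are
$$K_\tau=\{y\mid |h_j(y)-\tau_jf(y)|<\varepsilon f(y)\text{ for all }j\},\qquad\tau\in T_1\times\dots\times T_{N-1}.$$
The closures of the cones $\pm K_\tau$ meet only in $0$. The *axis* of $K_\tau$ is the line on which $h_j=\tau_jf$ for all $j$. The *frame forms* are $f$ and the forms $h_j-(t\pm\varepsilon)f$ with $t\in T_j$.

Give each corner a frame with two cones $K,K'$ whose axes are parallel to $\ell,\ell'$, and give it four sets $S_+,S_-,S'_+,S'_-\subseteq\mathbb R^N$. Its *pattern* $V_p$ coincides with $S_\pm$ on $p\pm K$, with $S'_\pm$ on $p\pm K'$, and with $\{x\mid f(x-p)\ge0\}$ elsewhere. Its *frame hyperplanes* are the level sets through $p$ of the frame forms.

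Let $\Pi$ be a finite set of corners at distinct points, and $\mathcal F$ a finite family of affine subspaces of positive dimension. For a basis $b_1,\dots,b_N$ of linear forms and $\rho>0$, put $Q_x=\{x'\mid |b_j(x'-x)|<\rho\text{ for all }j\}$. We require the following.

- **(A)** If a frame hyperplane of one corner contains another corner, the two corners have the same frame.
- **(B)** At every corner $p$, a member of $\mathcal F$ that contains $p$ but not $\ell$ meets $p+\overline K$ only in $p$. The same holds for $\ell'$ and $K'$.
- **(C)** The elements of each set $b_j(\Pi)$ are more than $2\rho$ apart. For $p\in\Pi$, every frame hyperplane and every member of $\mathcal F$ that meets $\overline{Q_p}$ contains $p$.

Condition (C) holds for all small $\rho$.

**Lemma 3** *Assume (A)–(C) and let $\Pi'\subseteq\Pi$. Choose an $L$-function $\psi_L$ for each $L\in\mathcal F$, and put $\Psi_\ell=\sum_{L\supseteq\ell}\psi_L$. Suppose that for every corner in $\Pi'$ there are numbers with $t_++t_-=t'_++t'_-$ such that $\Psi_\ell-t_\pm$ separates $S_\pm$ and $\Psi_{\ell'}-t'_\pm$ separates $S'_\pm$. Then $\bigcup_{p\in\Pi'}(V_p\cap Q_p)\in C_2$.*

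The next lemma yields the inequalities that a pattern forces.

**Lemma 4** *For every $\Phi\in\mathcal H$ there are numbers $\beta(p)$ and $z(\ell,v)$ with the following property. If $p$ lies on a line $\ell$ with direction vector $d$, and $v,v'\in\mathbb R^N$, then for all small $\delta>0$*
$$\Phi(p+\delta d+\delta^2v)+\Phi(p-\delta d+\delta^2v')=2\beta(p)+z(\ell,v)+z(\ell,v').$$

### 3.3 Classification up to null sets

As in [10], we have required boundary points to be classified correctly. Let $\sigma_N^0(n)$ be the number obtained from Definition 1 when sets that differ by a null set are identified, both in the $k$-sphere condition and in the conclusion $V\in C_2$. This does not change the order of magnitude, but it does change the constant.

**Theorem 3** *For every fixed $N\ge2$,*
$$(1-o(1))\binom n{N-1}\le\sigma^0_N(n)\le(N-1+o(1))\binom n{N-1}.$$
*For $N=2$ and $N=3$ we have $\sigma_N^0(n)=(1+o(1))\binom n{N-1}$.*

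## 4 Concluding remarks

We have determined the asymptotic number of small spheres needed to refute the existence of an exact 2-LP in any fixed dimension $N\ge2$. It is $2n$ in the plane and $3n^2/2$ in space. When null sets are ignored, these numbers become $n$ and $n^2/2$. In particular, no family of conditions on a bounded number of small spheres can complete the necessary condition of [10]. We have not determined the lower-order terms of $\sigma_N(n)$, or the leading constant of $\sigma_N^0(n)$ for $N\ge4$.

## Appendix

### Proof of Lemma 1

Let $u$ be a standard Gaussian vector in $\mathbb R^c$, let $a,y$ be unit vectors, and let $He_r$ be the probabilists' Hermite polynomial of odd degree $r$. The standard identity $E[He_r(u\cdot a)\mid u\cdot y]=(a\cdot y)^rHe_r(u\cdot y)$ gives
$$E[\operatorname{sgn}(u\cdot y)He_r(u\cdot a)]=\sqrt{2/\pi}\,He_{r-1}(0)\,(a\cdot y)^r,$$
where $He_{r-1}(0)\ne0$. The powers $(a\cdot y)^r$ span the odd polynomials. After integrating out $|u|$, every odd polynomial on the unit sphere therefore has the form $\int\operatorname{sgn}(u\cdot y)\varphi(u)\,du$, with $\varphi$ bounded and $u$ ranging over the unit sphere.

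Partition the sphere into finitely many pieces of diameter at most $\delta$, and replace $u$ in $\operatorname{sgn}(u\cdot y)$ by a fixed point of its piece. The sign changes only if $|u\cdot y|\le\delta$, and the measure of this band tends to zero uniformly in $y$. Odd polynomials are dense in the odd continuous functions on the sphere. Hence $g$ is a uniform limit of linear combinations of functions $\operatorname{sgn}(u\cdot y)$, and $g\circ A\in\overline{\mathcal H}$.

Next take $u_1,\dots,u_M\in\mathbb R^c$, any $c$ of them independent. The average of the functions $1[u_j\cdot A=0]$ differs from $1[A=0]$ by at most $c/M$.

Finally, a continuous $\varphi$ with compact support equals $g(1,x)$, where $g(y_0,y)=\operatorname{sgn}(y_0)\varphi(y/y_0)$ and $g(0,y)=0$. This $g$ is angular. □

### Proof of Lemma 2

(a) A member of $\mathcal H$ separating $W$ can be written as $\Phi(1,x)$, where
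$$\Phi=b+\sum_j\bigl(\alpha_j\operatorname{sgn}l_j+\beta_j1[l_j=0]\bigr)$$
and the $l_j$ are nonzero linear forms. Define
$$e(L)=b+\sum_{j:\ l_j|_L=0}\beta_j,\qquad w(D)=\sum_{j:\ l_j|_{\partial D}=0}\alpha_j\operatorname{sgn}l_j(D).$$
A form that vanishes on $\partial D$ has constant sign on $D$, so this is a weighting.

Given a chain, choose $v_i\in F_i$ and put $y=\sum_{i=1}^r\delta^{i-1}v_i\in F_r$. The vectors $v_1,\dots,v_i$ span $\operatorname{span}F_i$. For small $\delta>0$, the sign of $l_j(y)$ is that of the first nonzero $l_j(v_i)$, and is zero if there is none. Thus $\Phi(y)$ equals (1). Since $y\to v_1$ as $\delta\to0$, the chain is satisfied whenever $W$ and $V$ coincide near its starting vertex.

(b) For a half-flat $D$ with boundary $L$, put
$$\mu_D(y)=\min\{\max(l(y),0)\mid l\in\pm\Lambda,\ l|_L=0,\ l|_D>0\}.$$
Let $y\notin L$. Consider the cone of points at which each form in $\Lambda$ that vanishes on $L$ has either sign zero or its sign at $y$. This polyhedral cone has lineality space $L$ and contains $y$. It therefore has a face of dimension $\dim L+1$, whose relative interior is a half-flat $D$ with $\mu_D(y)>0$. So the functions $\lambda_D=\mu_D/\sum_{\partial D'=L}\mu_{D'}$ are defined and continuous off $L$.

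By downward induction on the flats, define $\Phi_L=0$ on $L$ and
$$\Phi_L(y)=\sum_{\partial D=L}\lambda_D(y)\bigl(w(D)+\Phi_{\operatorname{span}D}(y)\bigr)\qquad(y\notin L).\tag{2}$$
Each $\Phi_L$ is bounded and invariant under positive scaling and under translation by $L$. It is odd because $\mu_{-D}(-y)=\mu_D(y)$. Let $L(y)$ be the smallest flat containing $y$, and put $\Phi(y)=\Phi_{\{0\}}(y)+e(L(y))$.

*The function $\Phi(1,\cdot)$ separates $V$.* Let $y$ lie in a face $F\subset\{y_0>0\}$, and let $G\subseteq\overline F$ be a face with span $L$. If $y\in L$, then $G=F$. Otherwise take $D$ with $\partial D=L$ and $\lambda_D(y)>0$. Let $G'$ be the face containing $u+\delta v$, where $u\in G$, $v\in D$ and $\delta>0$ is small.

Forms that do not vanish on $L$ have the same sign on $G$, $G'$ and $F$. The other forms have on $G'$ their sign on $D$, which is zero or their sign at $y$. Hence $G\subset\overline{G'}\subseteq\overline F$, $G'\subseteq D$ and $\operatorname{span}G'=\operatorname{span}D$. Unfolding (2) from $G=\{0\}$ now expresses $\Phi(y)$ as a convex combination of the values (1) of chains ending in $F$. These finitely many values all have the required sign.

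*The function $\Phi(1,\cdot)$ belongs to $\overline{\mathcal H}$.* Fix a point $y^*$. For a flat $L$, let $L^*$ be the smallest flat containing $L$ and $y^*$. We show by downward induction that $\Phi_L-\Phi_{L^*}$ is continuous at $y^*$. This is trivial if $y^*\in L$. Otherwise, near $y^*$,
$$\Phi_L-\Phi_{L^*}=\sum_{\partial D=L}\lambda_D\bigl(w(D)+\Phi_{\operatorname{span}D}-\Phi_{L^*}\bigr).$$
A term with $\lambda_D(y^*)=0$ is continuous at $y^*$ by boundedness. If $\lambda_D(y^*)>0$, every form in $\Lambda$ that vanishes on $L$ and at $y^*$ vanishes on $D$. Then $(\operatorname{span}D)^*=L^*$, and the induction hypothesis applies.

Define functions $g_L$ by $\Phi_L=\sum_{L'\supseteq L}g_{L'}$. For $y^*\notin L$ we have
$$g_L=(\Phi_L-\Phi_{L^*})-\sum_{L'\supsetneq L,\ y^*\notin L'}g_{L'}.$$
A second downward induction shows that $g_L$ is continuous off $L$. Thus $g_L$ is an angular function of $y$ modulo $L$. Moreover, $e(L(y))$ is a linear combination of indicators of flats, by Möbius inversion. Lemma 1 completes the proof. □

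### Proof of Theorem 1

Statement 1 implies 2, and 2 implies 3 by Lemma 2(a). Assume 3.

There is one unknown for each flat and one for each pair $\pm D$. Call $e(L)$ *shared* if $\dim L\ge2$, and $w(D)$ *shared* if $\dim\partial D\ge2$. Every other unknown occurs only in chains starting at one particular vertex.

There are at most $\binom mc$ flats of codimension $c$. There are at most $c\binom mc$ pairs $\pm D$ whose boundary has codimension $c$: choose $c-1$ forms defining $\operatorname{span}D$, and one more to define $\partial D$. Shared unknowns have $c\le N-1$, so there are at most $k-1$ of them.

For a vertex $p$, let $Y_p$ be the set of values of the shared unknowns that extend to a weighting satisfying all chains starting at $p$. It is open and convex. Helly's theorem [7] states that finitely many convex sets in $\mathbb R^{k-1}$ have a common point if every $k$ or fewer of them do. Hence all $Y_p$ have a common point. The extensions at different vertices concern disjoint sets of unknowns, so they combine into a weighting that satisfies all chains. Lemma 2(b) gives $V\in C_2$. □

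### Proof of Lemma 3

For a frame, define
$$\gamma=1[f=0]+\sum_{j=1}^{N-1}\Bigl(\operatorname{sgn}f-\frac12\sum_{t\in T_j}\bigl(\operatorname{sgn}(h_j-(t-\varepsilon)f)-\operatorname{sgn}(h_j-(t+\varepsilon)f)\bigr)\Bigr).$$
This function is zero on the cones $\pm K_\tau$. It is at least $1/2$ on the rest of $\{f\ge0\}$ and at most $-1/2$ on the rest of $\{f<0\}$.

Each term of $\gamma$ is a function of a single frame form $r$. Translate that term once to each distinct level $r(p)$, where $p$ ranges over the corners with this frame. Summing over terms and frames gives a function $\Gamma\in\mathcal H$. By (A) and (C), $\Gamma(x)-\gamma(x-p)$ is constant on $\overline{Q_p}$, where $\gamma$ belongs to the frame of $p$.

Fix $p\in\Pi'$. Put $\Psi_p=\sum_{L\ni p}\psi_L$ and $t=(t_++t_-)/2=(t'_++t'_-)/2$. By (B), the function $o(y)=(\Psi_p-\Psi_\ell)(p+y)$ is odd, continuous and invariant under positive scaling on $\pm\overline K\setminus\{0\}$. Choose an angular function $g_p$ that equals $-o-t_++t$ on $\overline K\setminus\{0\}$, is defined in the same way on $\overline{K'}\setminus\{0\}$, and equals a large positive constant on the other cones $K_\tau$.

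By oddness, $\Psi_p(x)+g_p(x-p)-t$ equals $\Psi_\ell-t_\pm$ on $p\pm K$ and $\Psi_{\ell'}-t'_\pm$ on $p\pm K'$. On the other cones and their opposites it has the sign of $f(x-p)$ and is bounded away from zero. So, for large $C$, the function
$$C\gamma(x-p)+\Psi_p(x)+g_p(x-p)-t\tag{3}$$
separates $V_p$.

The function $C\Gamma+\sum_L\psi_L+\sum_{p\in\Pi'}g_p(\cdot-p)$ lies in $\overline{\mathcal H}$. On $\overline{Q_p}$ it differs from (3) by a continuous function. Let $X=\{x\mid b_j(x)\in b_j(\Pi)\text{ for all }j\}$. The finitely many sets $\overline{Q_x}$, $x\in X$, are disjoint. We may therefore add a continuous function with compact support so that the sum equals (3) on $Q_p$ for $p\in\Pi'$, and is at most $-1$ on $Q_x$ for $x\in X\setminus\Pi'$.

Finally, subtract a large multiple of
$$\sum_j1\bigl[\operatorname{dist}(b_j(x),b_j(\Pi))\ge\rho\bigr].$$
This member of $\mathcal H$ vanishes exactly on $\bigcup_{x\in X}Q_x$. The result lies in $\overline{\mathcal H}$ and separates the required set. □

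### Proof of Lemma 4

Write $\Phi=b+\sum_j\alpha_j\theta(l_j)$ and put
$$\beta(p)=b+\sum_{l_j(p)>0}\alpha_j+\frac12\sum_{l_j(p)=0}\alpha_j,\qquad z(\ell,v)=\sum_{l_j|_\ell=0}\alpha_j\Bigl(\theta(l_j(p+v))-\frac12\Bigr).$$
The second expression does not depend on the choice of $p\in\ell$. A node with $l_j(p)\ne0$ is constant near $p$. A node that vanishes at $p$ but not on $\ell$ has output $1$ at exactly one of the two points. A node that vanishes on $\ell$ has outputs $\theta(l_j(p+v))$ and $\theta(l_j(p+v'))$. Adding these contributions gives the identity. □

### Proof of Theorem 2

*Step 1: the main lines.* Fix $s\ge N$ and integer linear forms $u_1,\dots,u_s$ on $\mathbb R^N$, any $N$ of them independent. For a large integer $q$, the *main hyperplanes* are $u_a=c$, where $1\le a\le s$ and $c\in\{0,\dots,q-1\}$.

Group the $N$-subsets of $\{1,\dots,s\}$ by their sum modulo $s$, as in [5], and call the members of a largest group *blocks*. Two blocks share at most $N-2$ elements, and the number $B$ of blocks satisfies
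$$BN\ge\frac Ns\binom sN=\binom{s-1}{N-1}.\tag{4}$$
The forms indexed by a block are coordinates on $\mathbb R^N$. In these coordinates, consider the grid $\{0,\dots,q-1\}^N$ and the $Nq^{N-1}$ axis-parallel lines through its points. These are the *main lines*. Different blocks give different directions, so there are $BNq^{N-1}$ main lines.

Choose a rational basis $f,h_1,\dots,h_{N-1}$ with $f(d)\ne0$ for every direction $d$ of a main line, and let $T_j$ consist of the numbers $h_j(d)/f(d)$. Take a rational $\varepsilon$ so small that these data form a frame, and that any $u_a$ not vanishing on the axis of a cone $K_\tau$ has no zero in $\overline{K_\tau}\setminus\{0\}$. This *main frame* does not depend on $q$.

No frame form vanishes on a main direction. After rescaling, the frame forms $r_1,\dots,r_R$ thus have nonzero integer coefficients in the coordinates of every block. Choose the basis $b_1,\dots,b_N$ among them.

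*Step 2: trails.* A *type* is a triple $(I,i,a)$ consisting of a block $I$, a *level* $i\in\{1,\dots,N\}$, and one of the coordinates of $I$, which we number by $a\in\mathbb Z/N$. Number the types $1,\dots,BN^2$.

Choose distinct primes $M_1,\dots,M_R$ exceeding $BN^2$ and the absolute values of all the coefficients above. Let $M$ be their product, and let $q$ be a multiple of $M$. For the type $(I,i,a)$ with number $\nu$, say that a grid point $p$ of $I$ has this type if
$$r_j(p)\equiv\nu\pmod{M_j}\qquad(j=1,\dots,R).\tag{5}$$
No point has two types. By the Chinese remainder theorem, any residues modulo $M$ of $N-1$ coordinates determine exactly one residue of the remaining coordinate for which (5) holds.

Fix $I$ and $i$. Let a main line in direction $a$ be *followed* by one in direction $a+1$ if they meet in a point of type $(I,i,a)$. Describe the first line by the word $(x_{a+1},\dots,x_{a+N-1})$ of its fixed coordinates. The second is then described by $(x_{a+2},\dots,x_{a+N})$.

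Split each coordinate into its residue and its quotient on division by $M$. The pair (direction, word of residues) changes by a permutation $\pi$ of a set with $NM^{N-1}$ elements. The word of quotients loses its first letter and gains an arbitrary last letter from $\{0,\dots,q/M-1\}$.

We now use the Euler tour argument for de Bruijn sequences [4]. For a cycle $\Omega$ of $\pi$, form the directed multigraph with one arc
$$(\omega,w_1\dots w_{N-2})\longrightarrow(\pi\omega,w_2\dots w_{N-1})$$
for each $\omega\in\Omega$ and each word $w_1\dots w_{N-1}$ of quotients. It is strongly connected, and all in-degrees and out-degrees equal $q/M$. Its arcs correspond to the lines belonging to $\Omega$. An Euler tour lists each of these lines once, each followed by the next. We call such a list a *trail*.

For every level, the main lines are thus partitioned into at most $BNM^{N-1}$ trails. Consecutive lines of a trail form a *main corner*, to which we give the main frame. All main corners, over all levels, are distinct points. Indeed, the point determines its type, hence the level and the first line, and each line occurs once per level.

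*Step 3: the set $V$.* For $i=1,\dots,N-1$, take two generic lines through a generic point, and use this ordered pair as an extra trail in both levels $i$ and $i+1$. Its corner is called *common*.

For each level, join the trails into one cyclic sequence of lines. Between the last line of a trail and the first line of the next, insert two lines that connect generic points of these lines to a generic point of $\mathbb R^N$. Let $\Pi$ be the set of corners formed by consecutive lines in the $N$ sequences. By (4),
$$|\Pi|\ge N\binom{s-1}{N-1}q^{N-1}-N.\tag{6}$$

The number of added lines and corners is bounded independently of $q$. By genericity they are distinct from each other and from the main ones. No added line contains a main corner or lies in a main hyperplane. No added corner lies on a frame hyperplane of a main corner; here we use that these hyperplanes contain no main line.

Write each line as $\ell=\{l_2=\dots=l_N=0\}$ with affine $l_j$. For a main line use its functions $u_a-c$. For an added line, choose them so that their zero sets contain no main corner and none of the other lines. Let $\mathcal F$ consist of the common zero sets of all subsets of $\{l_2,\dots,l_N\}$, for all our lines. The members of $\mathcal F$ containing $\ell$ are then exactly those arising from $\ell$ itself.

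Condition (B) holds at the main corners by the choice of the main frame. Give each added corner a frame with $|T_j|\le2$, generic $f$ and sufficiently small generic $\varepsilon$. Its frame hyperplanes contain no other corner, and (B) holds there too. So (A) and (B) hold, and we choose $\rho$ to satisfy (C).

For each line put
$$R_1(\ell)=\ell,\qquad R_i(\ell)=\{l_i>0,\ l_j=0\text{ for }j\ne i\}\quad(2\le i\le N).$$
Let $S_i(\ell)=R_1(\ell)\cup\dots\cup R_i(\ell)$ and $S_0(\ell)=\emptyset$. For a corner $(p,\ell,\ell')$ that belongs to level $i$ only, let $i'=i$. If it is common to levels $i$ and $i+1$, let $i'=i+1$. Define its pattern by
$$S_+=S_i(\ell),\quad S_-=S_{i'}(\ell),\quad S'_+=S_{i-1}(\ell'),\quad S'_-=S_{i'-1}(\ell'),$$
and let $V=\bigcup_{p\in\Pi}(V_p\cap Q_p)$.

*Step 4: counting hyperplanes.* The set $V$ is defined by:

- the $sq$ main hyperplanes;
- the hyperplanes $r_j=r_j(p)$ and $r_j=r_j(p)\pm\rho$, for main corners $p$;
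- a number of further hyperplanes that is bounded independently of $q$.

At a main corner, $r_j(p)$ is an integer of absolute value at most $C_0q$, where $C_0$ depends neither on $q$ nor on the primes. By (5) it takes at most $BN^2(2C_0q/M_j+1)$ values. Fix the primes so large that $6BN^2C_0\sum_jM_j^{-1}\le1$. Then $V$ is defined by at most
$$(s+1)q+O(1)\tag{7}$$
hyperplanes as $q\to\infty$.

*Step 5: $V\notin C_2$.* Introduce unknowns $z_i(\ell)$. For a corner $(p,\ell,\ell')$, let $J_p(z)$ be the sum of $z_i(\ell)-z_i(\ell')$ over the one or two levels $i$ to which it belongs. Each level is cyclic, so $\sum_pJ_p=0$.

Suppose that $\Phi\in\mathcal H$ separates $V$. Choose vectors $v_i(\ell)$ with $\ell+v_i(\ell)\subseteq R_i(\ell)$, and put $z_i(\ell)=z(\ell,v_i(\ell))$ as in Lemma 4. At a corner, let $d\in K$ be a direction vector of $\ell$. For small $\delta$, the points $p+\delta d+\delta^2v_i(\ell)$ and $p-\delta d+\delta^2v_{i'}(\ell)$ lie in $V$. The two corresponding points for $\ell'$ do not. Hence
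$$z_i(\ell)+z_{i'}(\ell)>-2\beta(p)>z_i(\ell')+z_{i'}(\ell').$$
This gives $J_p(z)>0$ for every $p$, a contradiction.

*Step 6: $V\setminus Q_{p_0}\in C_2$ for every $p_0\in\Pi$.* Every unknown that occurs in the forms $J_p$ occurs in exactly two of them, with coefficients $1$ and $-1$. Joining these two corners gives a graph made of $N$ cycles, in which consecutive cycles share a corner. This graph is connected, so any linear relation among the $J_p$ has all coefficients equal.

The forms $J_p$ with $p\ne p_0$ are therefore independent. Choose numbers $\zeta_i(\ell)$ of absolute value at most $1/16$ with $J_p(\zeta)>0$ for all $p\ne p_0$. Put $z_i(\ell)=N+1-i+\zeta_i(\ell)$. Then $J_p(z)=J_p(\zeta)$, and the sequence $z_1(\ell),\dots,z_N(\ell),0$ decreases in steps of at least $7/8$.

For each two-dimensional $L\in\mathcal F$, take $\psi_L=N\cdot1_L$. For each line $\ell$, take an $\ell$-function whose angular part equals $z_i(\ell)$ on $R_i(\ell)$ for $i\ge2$ and has absolute value at most $N$. Choose its coefficient of $1_\ell$ so that $\Psi_\ell=N+z_1(\ell)$ on $\ell$. Let all other $\psi_L$ be zero. Then
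$$\Psi_\ell=N+z_i(\ell)\ \text{ on }R_i(\ell),\qquad\Psi_\ell\le N\ \text{ off }S_N(\ell).$$

At a corner $p\ne p_0$, the number
$$\Delta=\tfrac14\bigl(z_i(\ell)+z_{i'}(\ell)-z_i(\ell')-z_{i'}(\ell')\bigr)$$
lies in $(0,1/16]$. The thresholds
$$t_+=N+z_i(\ell)-\Delta,\qquad t_-=N+z_{i'}(\ell)-\Delta,$$
$$t'_+=N+z_i(\ell')+\Delta,\qquad t'_-=N+z_{i'}(\ell')+\Delta$$
satisfy the hypotheses of Lemma 3. Hence $V\setminus Q_{p_0}\in C_2$.

*Step 7: conclusion.* Given $n$, let $q$ be the largest multiple of $M$ for which (7) is at most $n$. Then $q=n/(s+1)-O(1)$, and (6) gives
$$\liminf_{n\to\infty}\frac{|\Pi|}{n^{N-1}}\ge\frac N{(s+1)^{N-1}}\binom{s-1}{N-1}.$$
The right-hand side tends to $N/(N-1)!$ as $s\to\infty$. Letting $s$ grow sufficiently slowly with $n$ proves the theorem. □

### Proof of Theorem 3

*Lower bound.* Repeat Steps 1–4 with level $1$ only and without common corners. At a corner $(p,\ell,\ell')$, take $S_\pm=O(\ell)$, where $O(\ell)=\{l_2>0,\dots,l_N>0\}$, and take $S'_\pm=\emptyset$. As in Step 7, we obtain at least $(1-o(1))\binom n{N-1}$ corners.

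Suppose that $\{\Phi\ge0\}$ equals $V$ almost everywhere, for some $\Phi\in\mathcal H$. For each line, choose a generic $v(\ell)$ with $\ell+v(\ell)\subset O(\ell)$. For small $\delta$, the test points of Step 5 lie on no hyperplane of $\Phi$, and each is interior to $V$ or to its complement. They are therefore classified correctly. Lemma 4 gives $z(\ell,v(\ell))>z(\ell',v(\ell'))$ all the way round the cycle, which is impossible.

Now omit one corner. Choose numbers $|\zeta(\ell)|\le1/16$ with $\zeta(\ell)>\zeta(\ell')$ at all other corners. Assign to each hyperplane $\{l_j=0\}\in\mathcal F$ the function $\operatorname{sgn}l_j$. Assign to each line an angular term that equals $\zeta(\ell)$ on $O(\ell)$ and has absolute value at most $1/16$. For $N=2$, add these two terms.

Then $\Psi_\ell=N-1+\zeta(\ell)$ on $O(\ell)$, and $\Psi_\ell\le N-2+1/16$ elsewhere. Lemma 3 applies with all four thresholds equal to $N-1+(\zeta(\ell)+\zeta(\ell'))/2$. So deleting any one $Q_p$ from $V$ leaves a member of $C_2$, and the lower bound follows.

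*Upper bound.* Use only the chains with $r=N+1$. For these, the point $y$ in the proof of Lemma 2(a) lies in an open face and on none of the hyperplanes $l_j=0$. Agreement almost everywhere therefore suffices in that proof. If all these chains are satisfied, the proof of Lemma 2(b) gives a member of $C_2$ that agrees with $V$ on all open faces.

The only unknown $e(L)$ that now occurs is that of the whole space. There are thus at most $1+\sum_{c\le N-1}c\binom mc$ shared unknowns, and Helly's theorem gives the upper bound. This also settles the case $N=2$.

*The case $N=3$.* A two-dimensional flat $L$ that lies in $k_L$ distinct hyperplanes of $\Lambda$ is the boundary of $k_L$ pairs of half-flats. We have $\sum_L\binom{k_L}2\le\binom m2$, and $k_L\le\binom{k_L}2$ if $k_L\ge3$. We show that each flat with $k_L=2$ need only contribute one dimension.

Let $L=\{l_1=l_2=0\}$ be such a flat. Put $a_i=w(\{l_i>0\})$ and write
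$$w(\{l_1>0,\ l_2=0\})=a_1+\delta_1,\qquad w(\{l_2>0,\ l_1=0\})=a_2+\delta_2.$$
The chains with $\operatorname{span}F_2=L$ come in pairs that differ only in $F_3$. The values of such a pair are $c+s_1\delta_1$ and $c+s_2\delta_2$, where $s_i$ is the sign of $l_i$ on $F_4$ and $c$ is the same for both. No other chains involve $\delta_1,\delta_2$.

Replace each $\delta_i$ by $\operatorname{sgn}(\delta_i)\min(|\delta_1|,|\delta_2|)$. The new values of each pair lie between the old ones. Doing this for all such $L$ defines a continuous retraction of the space of shared unknowns that maps every $Y_p$ into itself. Its image $Z$ is a product of crosses $\{|\delta_1|=|\delta_2|\}$ and a Euclidean space. Thus $Z$ is a contractible polyhedron of dimension $d\le\binom m2+m+1$.

Consider a minimal family of $h\ge2$ sets $Y_p$ with empty intersection. Every nonempty intersection of these convex sets retracts onto its intersection with $Z$, which is therefore contractible. The nerve theorem [6, Corollary 4G.3] states that a paracompact space is homotopy equivalent to the nerve of any open cover whose nonempty finite intersections are contractible. Hence the union of the $h$ sets $Y_p\cap Z$ is homotopy equivalent to an $(h-2)$-sphere.

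An open subset of $Z$ has no homology in degrees $d$ and above. Indeed, every homology class is carried by a compact subpolyhedron, and a triangulation of the contractible $d$-dimensional space $Z$ has no nonzero cycles in those degrees. So $h\le d+1$, and $\sigma_3^0(n)\le\binom m2+m+2$ with $m=n+4$. □
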